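# Optimal Log Loss under Equalized Odds in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression is easy to fit, but requiring its predictions to satisfy equalized odds makes the problem non-convex. We give an algorithm that returns an $\varepsilon$-fair predictor whose log loss is within $\varepsilon$ of that of the best fair logistic model. When the features are log-concave within each group, and group shares and base rates are fixed, it runs in time polynomial in the dimension $d$ and in $1/\varepsilon$. The labels may depend on the features arbitrarily, and the competing model may have any norm. The algorithm extends the feature-matching formulation of robust log loss classification with polynomial features whose degree does not depend on $\varepsilon$. For Gaussian features it takes time $(d/\mu)^{O(1/\mu)}\varepsilon^{-O(1)}$, where $\mu$ is the share of the smallest group. We show that statistical query algorithms need $d^{\Omega(1/\mu)}$, so the exponent is optimal for them up to a constant factor.

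## 1 Introduction

A classifier used for lending, hiring or medical decisions is often required to have the same error rates in every demographic group. Its designer then wants the most accurate model that meets this requirement. Even for logistic regression this is difficult, because error rates are non-convex functions of the parameters.

Existing approaches each give something up. *Post-processing* a fitted model (Hardt, Price, and Srebro 2016) can be far from optimal when the model is misspecified (Woodworth et al. 2017). *Relaxations* replace the constraint by a more tractable one (Zafar et al. 2017; Donini et al. 2018), and their consistency is still being studied (Song et al. 2026). *Reductions* (Agarwal et al. 2018) and *omnipredictors* (Hu et al. 2023) compete with the best fair model, but rely on agnostic learning of the model class. Logistic models approximate all halfspaces. For halfspaces this step takes time $d^{\mathrm{poly}(1/\varepsilon)}$ with Gaussian features (Kalai et al. 2008), and statistical query algorithms need $d^{\Omega(1/\varepsilon^2)}$ (Diakonikolas et al. 2021). For unrestricted features, Woodworth et al. (2017) show that the corresponding hinge loss problem is intractable.

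Rezaei, Fathony, Memarrast, and Ziebart (2020) obtain a convex method from a game between a fair predictor and an approximator of the labels that matches feature moments. For equalized odds, their constraint applies to a predictor that sees the true label, which is afterwards averaged out. Their optimality results assume a fully expressive feature representation. This raises a question: *how many features must the approximator match before its fair predictor is as good as every fair logistic model?*

We show that polynomially many suffice, for a class of feature distributions that includes all log-concave ones. The features are polynomials of fixed degree, restricted to a list of halfspaces that can be computed efficiently. To our knowledge, this is the first algorithm for equalized odds that matches the best fair logistic model in time $\mathrm{poly}(d,1/\varepsilon)$ with arbitrary labels, no oracle and no norm bound. For Gaussian features the exponent of $d$ is $\Theta(1/\mu)$ in the statistical query model. It is set by the size of the smallest group and does not grow with the required accuracy.

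The algorithm avoids the halfspace lower bound because the approximator is allowed to misjudge the error rates of logistic models. We prove that whenever it does so, the model in question has enough excess log loss to cover the mistake.

Several ingredients are known. Comparing true and simulated labels follows Gopalan et al. (2023) and Hu et al. (2023), and the update rule follows Hébert-Johnson et al. (2018). Our search for directions uses the matching loss of Auer, Herbster, and Warmuth (1995) and the localization of Awasthi, Balcan, and Long (2017). Related methods give multiplicative approximations for halfspaces (Daniely 2015) and single neurons (Diakonikolas et al. 2022). We also use Fourier smoothing as in Kane, Nelson, and Woodruff (2010). Absorbing an error term into a quadratic one is familiar from offset complexities (Liang, Rakhlin, and Sridharan 2015). The new step is to absorb the error of a fixed-degree polynomial approximation in this way, at every scale of the parameters.

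## 2 Background

### 2.1 Measures of fairness

An example is $(X,A,Y)$, with features $X\in\mathbb R^d$ ($d\ge2$), group $A$ and label $Y\in\{0,1\}$. Every group has probability at least $\mu$. A predictor $P(x,a)\in[0,1]$ gives the probability of a positive decision. Its log loss is $L(P)=\mathbb E\,\ell(P,Y)$, where $\ell(p,1)=-\log p$ and $\ell(p,0)=-\log(1-p)$. Its rates are
$$m_{a,y}(P)=\mathbb E[P\mid A=a,Y=y],\qquad m_a(P)=\mathbb E[P\mid A=a].$$

**Definition 1.** The violation $\mathrm{viol}(P)$ is

- $\max_{a,a',y}|m_{a,y}-m_{a',y}|$ for *equalized odds*;
- $\max_{a,a'}|m_{a,1}-m_{a',1}|$ for *equalized opportunity*;
- $\max_{a,a'}|m_a-m_{a'}|$ for *demographic parity*.

A logistic model is $\sigma(\theta_a\cdot x+\beta_a)$, where $\sigma(t)=1/(1+e^{-t})$. Parameters may be shared between groups or separate. We write $\mathrm{OPT}(\alpha)$ for the infimum of $L$ over logistic models with violation at most $\alpha$.

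### 2.2 Regular distributions

**Definition 2.** Fix $b\in(0,\frac12]$, $\kappa\ge1$ and $\gamma\in\{1,2\}$. A pair $(X,Y)$ is *regular* if:

1. For all orthonormal $v,v'$, the pair $(v\cdot X,v'\cdot X)$ has a density bounded by $\kappa\exp(-(|z|^\gamma+|z'|^\gamma)/\kappa)$.
2. For every unit $v$, the density of $v\cdot X$ is at least $1/\kappa$ between its $b/8$ and $1-b/8$ quantiles.
3. $b\le\Pr(Y=1)\le1-b$.

Nothing else is assumed about $Y$ given $X$. The constants in $O(\cdot)$ may depend on $b$ and $\kappa$.

Every isotropic log-concave $X$ satisfies the first two conditions with $\gamma=1$ and $\kappa=\kappa(b)$. Indeed, its planar marginals have density at most $Ce^{-c\|z\|}$ (Klivans, Long, and Tang 2009). Its one-dimensional marginals have density at least $c\min(F,1-F)$, where $F$ is the distribution function (Bobkov 1999).

The standard Gaussian satisfies them with $\gamma=2$. So does any subgaussian vector after independent Gaussian noise of fixed variance is added. Regularity is only needed up to an unknown invertible affine map in each group (Appendix B).

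## 3 Formulation and Algorithms

Sections 3.1–3.3 concern a single group, so we omit $A$ there.

### 3.1 Parametric distribution form

A Lagrangian for any criterion in Definition 1 assigns a *price* $c_y$ to positive decisions on examples with label $y$. For $c=(c_0,c_1)\in[-\lambda,\lambda]^2$ with $\lambda\ge1$, define
$$\ell_c(p,y)=\ell(p,y)+c_yp,\qquad L_c(P)=\mathbb E\,\ell_c(P(X),Y).$$
An *approximator* is a function $Q:\mathbb R^d\to[0,1]$. Let $L_c^Q$ be the same loss when the label is drawn from $\mathrm{Bernoulli}(Q(X))$. Then
$$L_c(P)-L^Q_c(P)=\mathbb E[(Y-Q)D_c(P)],\qquad D_c(p)=-\log\tfrac p{1-p}+(c_1-c_0)p.\tag{1}$$

The *best response* $P_c^\circ$ is the pointwise minimizer of $L_c^Q$. Where $0<Q<1$, it is the root $p\in(0,1)$ of
$$Q=(1-Q)\,q_0+Q\,q_1,\qquad q_y=p+c_y\,p(1-p).\tag{2}$$
The $q_y$ are the quadratic maps of Rezaei et al. (2020), and (2) has the form of the fixed-point equation in their inference step. Here it is solved for a single $p$ that does not depend on the label.

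### 3.2 Which features to match

For a logistic model $\sigma(u)$ with $u=\theta\cdot x+\beta$, the right side of (1) is
$$-\mathbb E[(Y-Q)u]+(c_1-c_0)\,\mathbb E[(Y-Q)\sigma(u)].$$
Matching linear features removes the first term. The second vanishes for demographic parity, where $c_0=c_1$. For equalized odds it is the whole difficulty.

Fix an integer $S\ge4$. Let $\mathcal C$ be the set of points of $[-\lambda,\lambda]^2$ whose coordinates are multiples of $1/S$, and put
$$P_c=\tfrac1S+(1-\tfrac2S)P_c^\circ.$$
Algorithm 1 computes a list of directions from a target function by repeated logistic fits on shrinking windows. In it, $\Lambda=\log(e\lambda)$ and $C_2$ is a constant fixed in the proof.

> **Algorithm 1: directions for a target $g:\mathbb R^d\to[0,1]$, with accuracy $\zeta$.**
>
> For all multiples $n\in(0,S]$ and $\beta\in[-S,S]$ of $1/S$, call Refine$(e_1,2n)$.
>
> Refine$(v,\rho)$:
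> 1. Add $v$ to the list. If $\rho\le1/S$, return.
> 2. Let $W=\{x:|nv\cdot x+\beta|\le C_2\max(\rho,\Lambda)\}$, and define the convex function
> $$F(\vartheta)=\mathbb E\big[\mathbf 1_W\big(\log(1+e^{\vartheta\cdot X+\beta})-g(X)\,\vartheta\cdot X\big)\big].$$
> 3. Find $\theta_1$ in the ball $\|\vartheta-nv\|\le\rho$ such that $\nabla F(\theta_1)\cdot(\theta_1-\vartheta)\le\zeta$ throughout the ball.
> 4. Let $v_1=\theta_1/\|\theta_1\|$, or $e_1$ if $\theta_1=0$. Call Refine$(v_1,\rho/2)$ and Refine$(-v_1,\rho/2)$.

Let $\mathcal V$ be the union of the lists for the targets $Q$ and $P_c^\circ$, $c\in\mathcal C$. It has $(\lambda S)^{O(1)}$ elements.

**Definition 3.** The approximator $Q$ is *$(k,\zeta)$-matched* if $|\mathbb E[(Y-Q)f(X)]|\le\zeta$ for all features $f$ of the following two kinds:

- $D_c(P_c)$, for $c\in\mathcal C$;
- $\mathbf 1\{v\cdot x\le t\}$ times a monomial of degree at most $k$, for $v\in\mathcal V$ and $t\in(-\infty,\infty]$.

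**Theorem 1.** *For every $\lambda\ge1$ there are $k\ge1$ and $C_\lambda$, depending only on $\lambda,b,\kappa$, with the following property. Let $(X,Y)$ be regular and let $Q$ be $(k,\zeta)$-matched with $\zeta\le(C_\lambda d^kS^3)^{-1}$. Then for every $c\in\mathcal C$ and every affine function $u$,*
$$L_c(P_c)\le L_c(\sigma(u))+O(\lambda/S).$$
*If $\gamma=2$, then $k=O(\lambda)$ and $C_\lambda=e^{O(\lambda)}$.*

The degree $k$ does not depend on $S$. Informally, let $\tau$ be the distance from $\theta$ to the nearest line spanned by a listed direction, and let $s=\max(1,\|\theta\|)$. Up to terms that matter only for small $\tau$, the model loses about $\tau^2/s$ against the best response on simulated labels. With Gaussian tails, unmatched moments can return only about $\lambda\tau^2/(ks)$ on the true labels. Taking $k$ to be a large multiple of $\lambda$ makes the loss exceed the return.

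### 3.3 Learning

The features in Definition 3 depend on $Q$. We alternate between recomputing them and correcting $Q$ along a feature that it fails to match. Each correction reduces the squared error of $Q$, so the process stops.

Let $\mathcal H$ be the convex hull of the predictors $P_c$ and the constants $1/S$ and $1-1/S$. Every member of $\mathcal H$ is a deterministic function of $Q(x)$. Running times count real arithmetic operations.

**Theorem 2.** *Let $(X,Y)$ be regular. From independent examples, in time $(C_\lambda(kd)^k/\varepsilon\xi)^{O(1)}$, one can compute $Q$ such that the following holds with probability at least $1-\xi$. For every affine $u$ there is $P\in\mathcal H$ with*
$$L(P)+\lambda\sum_{y\in\{0,1\}}\big|\mathbb E[(P-\sigma(u))\mathbf 1\{Y=y\}]\big|\le L(\sigma(u))+\varepsilon.\tag{3}$$

Thus $P$ need not reproduce the rates of the logistic model, but any discrepancy is repaid in log loss at rate $\lambda$.

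### 3.4 Enforcing fairness constraints

We apply Theorem 2 in each group with $\lambda=\Theta(1/\mu)$. We then minimize empirical log loss over the product of the resulting classes, subject to the fairness constraint. This last problem is convex. Our main result follows.

**Theorem 3.** *Suppose that $(X,Y)$ is regular within every group. For any criterion in Definition 1, any $\alpha\ge0$ and any $\varepsilon\in(0,\frac14)$, the algorithm returns, with probability at least $0.9$, a predictor $P(x,a)$ satisfying*
$$\mathrm{viol}(P)\le\alpha+\varepsilon,\qquad L(P)\le\mathrm{OPT}(\alpha)+\varepsilon.$$
*For fixed $\mu,b,\kappa$, its time and sample complexity are polynomial in $d$ and $1/\varepsilon$. If $\gamma=2$, they are $(d/\mu)^{O(1/\mu)}\varepsilon^{-O(1)}$.*

The approximators depend on neither the criterion nor $\alpha$. A single training run therefore serves the whole trade-off between fairness and loss.

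### 3.5 Limits on computation

A statistical query (SQ) algorithm sees the data only through expectations of $[-1,1]$-valued functions, each answered up to a tolerance. We say that it *needs complexity $T$* if success with probability $2/3$ requires at least $T$ queries or a tolerance at most $1/T$.

**Theorem 4.**

1. *There is an absolute $c>0$ such that, for every $\mu\le c$ and all large $d$, the guarantee of Theorem 3 for equalized odds needs SQ complexity $d^{c/\mu}$. This holds for two groups with standard Gaussian features and base rates $1/2$, with $\alpha=0$ and $\varepsilon=c\sqrt\mu$.*
2. *Suppose that neither the predictor nor the competing logistic models may use $A$. For every $k$ there is $\varepsilon>0$ such that, for all large $d$, the same guarantee for demographic parity with $\alpha=0$ needs SQ complexity $d^{k/12}$. This holds for two equally large groups that are regular with $\gamma=2$ and absolute $b,\kappa$.*

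Part 1 shows that the exponent in Theorem 3 has the right order. Part 2 bears on a direction proposed by Rezaei et al. (2020), in which group membership is estimated from $x$ at test time. No SQ method of that kind can retain a polynomial-time guarantee.

## 4 Conclusions and Future Work

Matching moments of fixed degree on a short list of halfspaces is enough to compete with every fair logistic model. The non-convexity of equalized odds then costs only polynomial time, with an exponent governed by the smallest group.

The predictor we return is generally not itself a logistic model, and we have not optimized the polynomial for practical use. We leave open the best exponent for general log-concave features, the best exponent for equalized opportunity, and the extension to more than two labels.

# Supplementary Materials

## Appendix A. Proofs

We write $f\lesssim g$ for $f\le Cg$, where $C$ depends only on $b,\kappa$. Condition 1 of Definition 2 gives, for unit vectors $v,v'$, an interval $J$ and $T\ge0$,
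$$\mathbb E\big[\mathbf 1\{v\cdot X\in J,\ |v'\cdot X|\ge T\}\,(1+|v'\cdot X|^2)\big]\lesssim\min(1,|J|)\,e^{-T/C}.\tag{4}$$
One-dimensional densities are bounded above. Hence the lower bound in condition 2 holds within distance $1/C$ of any point between the $3b/16$ and $1-3b/16$ quantiles.

### A.1 Proof of Theorem 1

Write $u=\theta\cdot x+\beta$, $n=\|\theta\|$ and $s=\max(1,n)$.

We first reduce to the grid of Algorithm 1. If $n+|\beta|>S$, scale $u$ down to a function $u'$ with $n'+|\beta'|=S$. If $n'>0$, the density of $u'$ at $t$ is $\lesssim1/(n'+|t-\beta'|)$, which is $\lesssim1/S$ for $|t|\le S/2$. Thus $\mathbb Ee^{-|u'|}\lesssim1/S$, and this is immediate if $n'=0$. Pointwise,
$$\ell_c(\sigma(u'),y)\le\ell_c(\sigma(u),y)+(1+\lambda)e^{-|u'|}.$$
Rounding $n$ and $\beta$ towards zero to multiples of $1/S$ costs another $O(\lambda/S)$. We may therefore assume that $n$ and $\beta$ are such multiples and that $n+|\beta|\le S$.

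Fix $c\in\mathcal C$, and define the regret on simulated labels,
$$R=L_c^Q(\sigma(u))-L_c^Q(P_c^\circ)\ge0.$$
Replacing $P_c^\circ$ by $P_c$ increases $L_c^Q$ by $O(\lambda/S)$. Matching gives $|\mathbb E[(Y-Q)u]|\le\sqrt d\,S\zeta$ and $|\mathbb E[(Y-Q)D_c(P_c)]|\le\zeta$. By (1), it remains to prove
$$2\lambda\,\big|\mathbb E[(Y-Q)\sigma(u)]\big|\le R+O(\lambda/S).\tag{5}$$
For $n=0$ this follows from matching the constant feature, so assume $n>0$.

Call $u$ *balanced* if $\Pr(u\le0)$ and $\Pr(u\ge0)$ are both at least $b/4$. A balanced $u$ has $|\beta|\lesssim n$.

**Lemma 1 (consequences of small regret).**

(a) $\|P_c^\circ-\sigma(u)\|_2^2\le2R$.

(b) $s\,\|Q-\sigma(u)\|_2^2\lesssim\Lambda+\sqrt{sR}$.

(c) *There is a constant $C_1\ge1$ such that $R\gtrsim n$ whenever $u$ is not balanced and $n+|\beta|>C_1\Lambda$.*

*Proof.* At a fixed $x$, let $f(p)=Q\ell_c(p,1)+(1-Q)\ell_c(p,0)$. Then $f''=Q/p^2+(1-Q)/(1-p)^2\ge1$, which proves (a).

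Let $w=Q\max(-u,0)+(1-Q)\max(u,0)$. The log loss part of $f(\sigma(u))$ equals $w+\log(1+e^{-|u|})$. Therefore
$$f(\sigma(u))-\min f\ge f(\sigma(u))-f(\sigma(u/2))\ge w/2-2\lambda e^{-|u|/2}.$$
Also $w\le|u|$. The function $\min(|t|,4\lambda e^{-|t|/2})$ has supremum $\lesssim\Lambda$ and integral $\lesssim\Lambda^2$, and $u$ has density $\lesssim1/n$. Hence
$$\mathbb Ew\le2R+C\min(\Lambda,\Lambda^2/s).\tag{6}$$

Part (b) is trivial for $n\le1$. For $n>1$ and any $M>0$,
$$(Q-\sigma(u))^2\le Q\sigma(-u)+(1-Q)\sigma(u)\le e^{-|u|}+\mathbf 1\{|u|\le M\}+w/M.$$
The expectation of the right side is $\lesssim(1+M)/n+\mathbb Ew/M$. Take $M=1+\sqrt{n\,\mathbb Ew}$ and apply (6).

For (c), suppose by symmetry that $\Pr(u\le0)<b/4$. Then $\Pr(u\le(n+|\beta|)/C)\le b/2$ for a suitable $C$. This follows from the tail bound when $|\beta|/n$ exceeds a large constant, in which case $\beta>0$, and from the density bound otherwise. Matching the constant feature gives $\mathbb E(1-Q)\ge3b/4$. Hence $\mathbb Ew\gtrsim n+|\beta|$, and (6) proves (c) for large $C_1$. ∎

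Call $u$ *admissible* if it is balanced or $n+|\beta|\le C_1\Lambda$.

**Lemma 2 (localization).** *Let $u$ be admissible, let $g$ be a target, and put $E=\|g-\sigma(u)\|_2^2$. Algorithm 1 lists a direction $v$ for which $\tau=\mathrm{dist}(\theta,\mathbb Rv)$ satisfies*
$$\tau\lesssim\Lambda+sE\qquad\text{and}\qquad\tau\lesssim1/S+e^{C\Lambda}\sqrt{sE}+sE.$$

*Proof.* Consider the calls with the true values of $n$ and $\beta$. Say that a call is *good* if $\|nv-\theta\|\le\rho$. The first call is good, and every call has $\rho\le2n$.

In a good call, let $\tau_1=\mathrm{dist}(\theta,\mathbb Rv_1)$. If $\tau_1<\rho/4$, one of $\pm nv_1$ lies within $\sqrt2\,\tau_1<\rho/2$ of $\theta$, so one child is good. Following good calls, we reach one with $\rho\le1/S$ or one with $\tau_1\ge\rho/4$. Its direction has $\tau\le\rho$. It therefore suffices to bound $\rho$ in a good call with $\rho>1/S$ and $\tau_1\ge\rho/4$.

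Put $u_0=nv\cdot x+\beta$ and $u_1=\theta_1\cdot x+\beta$. There are unit vectors $v',v''$ with
$$|u-u_0|\le\rho|v'\cdot x|,\qquad|u-u_1|\le2\rho|v''\cdot x|.$$
Apply step 3 with $\vartheta=\theta$, then Cauchy–Schwarz and (4):
$$\begin{aligned}I&:=\mathbb E\big[\mathbf 1_W(\sigma(u_1)-\sigma(u))(u_1-u)\big]\\&\le\mathbb E\big[\mathbf 1_W(g-\sigma(u))(u_1-u)\big]+\zeta\ \lesssim\ \rho\sqrt{E\max(\rho,\Lambda)/s}+\zeta.\end{aligned}\tag{7}$$
The integrand of $I$ is nonnegative. We now bound $I$ from below, using a small constant $\eta$ and a large constant $T$. These are chosen before $C_2$.

*Case 1: $\rho>2C_1\Lambda$.* Then $n>C_1\Lambda$, so $u$ is balanced and $s=n$. We claim that the event $D=\{uu_1\le0\}$ has probability $\gtrsim\rho/n$.

This is clear if $\Pr(D)\ge b/16$, which covers $\theta_1=0$. Otherwise let $\varphi$ be the angle between $\theta$ and $\theta_1$, so that $\sin\varphi=\tau_1/n$. Write
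$$\frac un+\frac{u_1}{\|\theta_1\|}=2\cos(\varphi/2)\,Z,\qquad\frac un-\frac{u_1}{\|\theta_1\|}=2\sin(\varphi/2)\,Z',$$
where $Z,Z'$ are affine functions with orthonormal gradients. Outside $D$, the sign of $Z$ is that of $u$. Hence $\Pr(Z\ge0)\in[3b/16,1-3b/16]$, and $Z$ has density at least $1/\kappa$ near zero. Moreover,
$$D=\{|Z|\le\tan(\varphi/2)|Z'|\}\supseteq\{|Z|\le\tfrac\eta2\sin\varphi,\ |Z'|\ge\eta\}.$$
The last event has probability at least $\eta\sin\varphi\,(1/\kappa-2\kappa\eta)$. This proves the claim.

On $D$ we have $|u|\le2\rho|v''\cdot x|$. Remove three events from $D$, bounding each by (4):

- $|u|\le\eta'\rho$, of probability $\lesssim\eta'\rho/n$;
- $|v''\cdot x|\ge T$, of probability $\lesssim(\rho/n)\sum_{j\ge T}(j+1)e^{-j/C}$ within $D$;
- $|u|\le2T\rho$ and $|v'\cdot x|\ge T$, of probability $\lesssim(\rho/n)Te^{-T/C}$.

For a small constant $\eta'$ and a large integer $T$, the remainder has probability $\gtrsim\rho/n$. On it, $|u_0|\le3T\rho$, so it lies in $W$ once $C_2\ge3T$. On it, we also have $|u-u_1|\ge\eta'\rho$ and $|\sigma(u)-\sigma(u_1)|\ge|\sigma(u)-\frac12|\gtrsim1$. Thus $I\gtrsim\rho^2/s$.

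*Case 2: $\rho\le2C_1\Lambda$.* We find an event of probability $\gtrsim1/s$ on which
$$|u|,|u_0|,|u_1|\lesssim\Lambda\qquad\text{and}\qquad|u-u_1|\ge\eta\rho.$$

If $n\le8C_1\Lambda$, admissibility gives $|\beta|\lesssim\Lambda$. Since $\|\theta-\theta_1\|\ge\rho/4$, we have $\Pr(|u-u_1|<\eta\rho)\lesssim\eta$. Remove this event, and the events where $|\theta\cdot x|/n$, $|v'\cdot x|$ or $|v''\cdot x|$ exceeds $T$. Probability at least $1/2$ remains.

If $n>8C_1\Lambda$, then $u$ is balanced, and the slab $\{|u|\le1\}$ has probability $\gtrsim1/n$. Also $\|\theta_1\|\ge n-2\rho\ge n/2$. The component of $\theta-\theta_1$ orthogonal to $\theta$ therefore has length $\|\theta_1\|\tau_1/n\ge\rho/8$. By the planar density bound, the part of the slab where $|u-u_1|<\eta\rho$ has probability $\lesssim\eta/n$. By (4), the part where $|v'\cdot x|$ or $|v''\cdot x|$ exceeds $T$ has probability $\lesssim e^{-T/C}/n$. Remove both parts.

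In either subcase the remaining event lies in $W$ for large $C_2$. On it, $\sigma'\ge e^{-C\Lambda}$ between $u$ and $u_1$. Thus $I\ge e^{-C\Lambda}\rho^2/s$.

In both cases the term $\zeta$ in (7) is negligible for large $C_\lambda$, because $\rho^2/s\ge S^{-3}$. So (7) gives $\rho\lesssim sE$ in Case 1. In Case 2 it gives $\rho\le e^{C\Lambda}\sqrt{sE}$, and there we also have $\rho\lesssim\Lambda$. ∎

**Lemma 3 (approximation with quadratic error).** *For $\Omega\ge1$ and $\delta\in(0,1)$ there are $k\ge1$ and $B$, depending only on $\Omega,\delta,\kappa$, such that the following holds. If $Q$ is $(k,\zeta)$-matched, $v\in\mathcal V$ and $\tau=\mathrm{dist}(\theta,\mathbb Rv)$, then*
$$\big|\mathbb E[(Y-Q)\sigma(u)]\big|\lesssim\frac{\tau^2}s\left(\frac{e^{-\Omega/\tau}}{\Omega^2}+\delta\right)+Bd^{k/2}\zeta.$$
*If $\gamma=2$, then $k=O(\Omega^2+\log(1/\delta))$ and $B=e^{O(\Omega)}$.*

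*Proof.* A continuous function $h$ of bounded variation satisfies $h(z)=h(\infty)-\int\mathbf 1\{z\le t\}\,dh(t)$. Expanding into monomials therefore gives, for unit $v'$ and $j\le k$,
$$\big|\mathbb E[(Y-Q)\,h(v\cdot X)(v'\cdot X)^j]\big|\le(\|h\|_\infty+\mathrm{TV}(h))\,d^{j/2}\zeta.\tag{8}$$
This settles the case $\tau=0$. For $\tau>0$ we approximate $\sigma(u)$ in $L_1$ by a sum of such functions, and use $|Y-Q|\le1$.

*Smoothing.* Fix a real even Schwartz function $K$ whose Fourier transform equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $K_\nu(t)=\nu K(\nu t)$, $\nu=\Omega/\tau$ and $\sigma_\nu=\sigma*K_\nu$.

The Fourier transform of $\sigma-\sigma_\nu$ is $(1-\widehat K(\omega/\nu))\,\pi/(i\sinh\pi\omega)$. For $\nu\ge1$, it and its first two derivatives have $L_1$ norm $\lesssim e^{-\pi\nu/2}$. Hence $|\sigma(t)-\sigma_\nu(t)|\lesssim e^{-\pi\nu/2}/(1+t^2)$.

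For $\nu<1$ we have $n\ge\tau>1$, and $\|\sigma-\sigma_\nu\|_{L_1(\mathbb R)}\le\int|tK_\nu(t)|\,dt\lesssim1/\nu$.

Since $u$ has density $\lesssim1/n$, both cases give
$$\mathbb E|\sigma(u)-\sigma_\nu(u)|\lesssim\nu^{-2}e^{-\nu}/s.\tag{9}$$

*Polynomial approximation.* Write $u=t+\tau z$, where $t=\beta+(\theta\cdot v)z_0$, $z_0=v\cdot x$, and $z=v'\cdot x$ for a unit vector $v'\perp v$. For fixed $t$, the function $\sigma_\nu''(t+\tau\,\cdot)$ has spectrum in $[-\Omega,\Omega]$, so convolution with $K_{2\Omega}$ leaves it unchanged. Taylor's formula gives
$$\sigma_\nu(t+\tau z)=\sigma_\nu(t)+\tau\sigma_\nu'(t)z+\tau^2\!\int\sigma_\nu''(t+\tau y)\Psi(y,z)\,dy,\tag{10}$$
where $\Psi(y,z)=\int_0^z(z-r)K_{2\Omega}(r-y)\,dr$. The kernel $\Psi$ does not depend on $t$ or $\tau$, and $\int|\Psi(y,z)|\,dy\lesssim z^2$.

Polynomials are dense in $L_1$ of any finite measure with an exponential moment. Hence there is $\widetilde\Psi=\sum_{j\le k}b_j(y)z^j$, with $b_j\in L_1(\mathbb R)$, such that
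$$\iint|\Psi-\widetilde\Psi|\,e^{-|z|^\gamma/\kappa}\,dy\,dz\le\delta/\Omega.\tag{11}$$

For $\gamma=2$, take the Taylor polynomial of $\Psi$ in $z$. Bernstein's inequality gives $\|K_{2\Omega}^{(j)}\|_1\lesssim(2\Omega)^j$. Thus $\|b_j\|_1\lesssim(2\Omega)^j/j!$, and the left side of (11) is
$$\lesssim\frac{(2\Omega)^{k+1}}{(k+1)!}\int|z|^{k+1}e^{-z^2/\kappa}\,dz\le(C\Omega^2/k)^{(k+1)/2}.$$
So the stated value of $k$ suffices.

Next, uniformly in $y$,
$$\int|\sigma_\nu''(t+\tau y)|\,e^{-|z_0|^\gamma/\kappa}\,dz_0\lesssim\Omega/s.\tag{12}$$
If $n\le1$, this follows from $\|\sigma_\nu''\|_\infty\lesssim1$. If $n>1$ and $|\theta\cdot v|\ge n/2$, it follows from $\|\sigma_\nu''\|_1\lesssim1$. Otherwise $\tau\ge n/2$, and it follows from $\|\sigma_\nu''\|_\infty\lesssim\nu$.

By the planar density bound, (11) and (12), replacing $\Psi$ by $\widetilde\Psi$ in (10) incurs an expected absolute error $\lesssim\delta\tau^2/s$.

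The result is a polynomial in $z$ whose coefficients are functions of $t$ that vanish at $-\infty$. Since $\|\sigma_\nu^{(j+1)}\|_1\lesssim\nu^j$ for $j\le2$, their total variations sum to $\lesssim B:=\Omega^2(1+\sum_j\|b_j\|_1)$. Now apply (8) and add (9). ∎

**Proof of (5).** Take $\Omega=C_3\sqrt\lambda$ and $\delta=e^{-C_3\Lambda}$ for a large constant $C_3$. Take $k$ and $B$ from Lemma 3, and $C_\lambda=Be^{C\Lambda}$. For $\gamma=2$ this gives $k=O(\lambda)$ and $C_\lambda=e^{O(\lambda)}$. The last term of Lemma 3 contributes $O(\lambda/S)$ to (5). Let $\tau=\min_{v\in\mathcal V}\mathrm{dist}(\theta,\mathbb Rv)$.

If $u$ is admissible, apply Lemma 2 to $g=Q$ with Lemma 1(b), and to $g=P_c^\circ$ with Lemma 1(a). This gives
$$\tau\lesssim\Lambda+\sqrt{sR},\qquad\tau\lesssim1/S+e^{C\Lambda}\sqrt{sR}+sR.\tag{13}$$

Suppose first that $u$ is not admissible, or that $sR\ge\Lambda^2$. Then $\tau^2/s\lesssim R$. In the former case this follows from $\tau\le n$ and Lemma 1(c), and otherwise from (13). The main term of Lemma 3 contributes at most $C\lambda(\Omega^{-2}+\delta)R$ to (5). For large $C_3$ this is at most $R$.

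In the remaining case, (13) gives $\tau\lesssim\Lambda$ and $\tau^2/s\lesssim S^{-2}+e^{C\Lambda}R$. Since $\sqrt\lambda\gtrsim\Lambda^2$, we have $\Omega/\tau\ge C_3\Lambda/C$. The contribution is at most
$$C\lambda\big(e^{-C_3\Lambda/C}+e^{-C_3\Lambda}\big)\big(S^{-2}+e^{C\Lambda}R\big)\le S^{-2}+R$$
for large $C_3$. This proves (5) and the theorem. ∎

### A.2 Proof of Theorem 2

Take $S=\lceil C\lambda/\varepsilon\rceil$ and $\zeta=(C_\lambda d^kS^3)^{-1}$. By Hölder's inequality and the tail bound, every feature satisfies
$$\mathbb Ef^2\le V:=(Ck)^{2k}+(2\lambda+\log S)^2.$$

Start from $Q=1/2$. In each round, use fresh examples to compute $\mathcal V$ and to estimate every $\mathbb E[(Y-Q)f]$ within $\zeta/4$. If all estimates have magnitude at most $3\zeta/4$, stop. The current $Q$ is then $(k,\zeta)$-matched.

Otherwise, after possibly changing its sign, we have a feature with $\mathbb E[(Y-Q)f]\ge\zeta/2$. Replace $Q$ by $Q+\zeta f/(2V)$, clipped to $[0,1]$. Clipping cannot increase the distance to $Y$, so $\mathbb E(Y-Q)^2$ falls by at least $\zeta^2/(4V)$. There are therefore at most $V/\zeta^2$ updates. Appendix B bounds the cost of a round.

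Fix $u$. By Theorem 1 and rounding of the prices, every $c\in[-\lambda,\lambda]^2$ has some $P\in\mathcal H$ with $L_c(P)-L_c(\sigma(u))\le\varepsilon$. This difference is continuous and convex in $P$ and affine in $c$, and both range over compact convex sets. The minimax theorem gives a single $P$ that works for every $c$. Maximizing over $c$ yields (3). ∎

### A.3 Proof of Theorem 3

Let $\mathcal H$ now be the product of the classes for the groups. It is convex and contains all groupwise constants in $[1/S,1-1/S]$. Write $L_a$ for the loss within group $a$.

**Lemma 4 (repair).** *There is $C_4=C_4(b)$ with the following property. For every $P\in\mathcal H$ with $L(P)\le1$, there is $P'\in\mathcal H$ with $\mathrm{viol}(P')=0$ and $L(P')\le L(P)+C_4\,\mathrm{viol}(P)$.*

*Proof.* Put $\upsilon=\mathrm{viol}(P)$, and assume $\upsilon>0$. If $\upsilon>e^{-1/b}/2$, take $P'=1/2$. Otherwise we proceed in two steps.

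The first step is needed only for equalized odds. Let
$$\Delta_a=m_{a,1}-m_{a,0},\qquad z_a=(m_{a,1}+m_{a,0})/2.$$
Some group has $L_a(P)\le1$. By Jensen's inequality, both $m_{a,1}$ and $1-m_{a,0}$ are at least $e^{-1/b}$ in that group. They are therefore at least $e^{-1/b}/2$ in every group. So each $z_a$ is bounded away from $0$ and $1$, and the tangent inequality at $z_a$ gives $L_a(z_a)-L_a(P)\lesssim|\Delta_a|$.

Let $\Delta$ be the point of $[\min_a\Delta_a,\max_a\Delta_a]$ nearest to zero. In group $a$, mix $P$ with the constant $z_a$, giving the constant weight $1-\Delta/\Delta_a$, or zero if $\Delta_a=0$. Every gap becomes $\Delta$ and every midpoint $z_a$ is unchanged. By convexity, the loss rises by $\lesssim|\Delta_a-\Delta|\le2\upsilon$.

For the other two criteria, let $z_a$ be $m_{a,1}$ or $m_a$ respectively. In all cases it remains to equalize the $z_a$, which differ by at most $\upsilon$. Fix a reference group $a_0$ and put $t=4\upsilon\le1$. In group $a$, mix with weight $t$ the constant
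$$\tfrac12+(1-t)(z_{a_0}-z_a)/t\in[\tfrac14,\tfrac34].$$
This equalizes the $z_a$, keeps equal gaps equal, and costs at most $t\log4$. ∎

Apply Theorem 2 in every group with $\lambda=\max(1,2C_4/(b\mu))$, accuracy $\varepsilon/4$ and $\xi=\mu/100$. Choose a logistic model $P^*$ with violation at most $\alpha$ and loss at most $\min(\log2,\mathrm{OPT}(\alpha)+\varepsilon/4)$. Averaging (3) over groups gives $P\in\mathcal H$ with
$$L(P)+\lambda b\mu\,G\le L(P^*)+\varepsilon/4,\qquad G=\max_{a,y}|m_{a,y}(P)-m_{a,y}(P^*)|.$$
In particular, $L(P)\le1$ and $\upsilon=\mathrm{viol}(P)\le\alpha+2G$.

If $\upsilon>\alpha$, mix $P$ with the predictor $P'$ of Lemma 4, giving $P'$ weight $(\upsilon-\alpha)/\upsilon$. The violation drops to at most $\alpha$. The loss rises by at most $C_4(\upsilon-\alpha)\le2C_4G\le\lambda b\mu G$. Thus $\mathcal H$ contains a predictor with violation at most $\alpha$ and loss at most $\mathrm{OPT}(\alpha)+\varepsilon/2$.

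The class $\mathcal H$ has polynomially many mixture weights. Its log loss is bounded by $\log S$ and is $S$-Lipschitz in the prediction. A polynomial sample therefore estimates all losses and rates uniformly within $\varepsilon/8$. Minimize the empirical loss to accuracy $\varepsilon/4$, subject to empirical violation at most $\alpha+\varepsilon/2$. The result has both required properties. For $\gamma=2$, the running time follows from $k=O(\lambda)=O(1/\mu)$. ∎

### A.4 Proof of Theorem 4

Both parts use the hidden-direction method of Diakonikolas, Kane, and Stewart (2017). Let $X\sim N(0,I_d)$, and let $Z,Z'$ be independent standard Gaussians.

Suppose that $|r|\le1$ and that $r(Z)$ is orthogonal to all polynomials of degree below $k$. For large $d$, a random choice gives $N=\lfloor d^{k/3}\rfloor$ unit vectors orthogonal to $e_1$, with pairwise inner products at most $d^{-1/3}$ in magnitude. The Hermite expansion gives
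$$|\mathbb E\,r(v\cdot X)r(v'\cdot X)|\le|v\cdot v'|^k.$$
The Gram matrix of these $N$ functions thus has norm at most $2$. Consequently, for every $f$ with $|f|\le1$,
$$\sum_v\big(\mathbb E[f(X)r(v\cdot X)]\big)^2\le2.\tag{14}$$

In both constructions below, the expectation of a query differs from its value at $r=0$ by $\mathbb E[f(X)r(v\cdot X)]$ for some such $f$. Let $T=d^{k/12}$, and suppose that an algorithm makes at most $T$ queries, each of tolerance at least $1/T$. Answer them as if $r=0$, and let $P$ be the output. By (14), for all but $2(T+1)T^2=o(N)$ choices of $v$, these answers are valid and
$$|\mathbb E[P\,r(v\cdot X)]|\le1/T.\tag{15}$$
In Part 1, $P$ in (15) is the prediction for the smaller group. This holds for every value of the algorithm's random seed, so it suffices to show that (15) forces failure.

We will use one consequence of Jensen's inequality. When the base rate is $1/2$,
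$$L(P)\ge\log2-\Delta(P),\qquad\Delta(P):=\mathbb E[P\mid Y=1]-\mathbb E[P\mid Y=0].\tag{16}$$

**Part 1.** Every polynomial $q$ of degree below $k$ satisfies $\mathbb E|\mathrm{sign}(Z)-q(Z)|\ge c_0/\sqrt k$, for an absolute $c_0>0$ (Ganzburg 2002; see Diakonikolas et al. 2021). By duality there is $r$ as above with $\mathbb E[r(Z)\,\mathrm{sign}(Z)]\ge c_0/\sqrt k$. We may take $r$ to be odd.

Put $\Delta=c_1/\sqrt k$ for a small constant $c_1\le c_0/2$. Since $\mathbb E|2\sigma(nZ)-1-\mathrm{sign}(Z)|=O(1/n)$, continuity gives $n=O(\sqrt k)$ with $\mathbb E[r(Z)(2\sigma(nZ)-1)]=\Delta$.

In the group of share $\mu$, let $\Pr(Y=1\mid x)=(1+r(v\cdot x))/2$. The model $\sigma(nv\cdot x)$ has rates $(1\pm\Delta)/2$ and loss at most $\log2+n$.

In the other group, let $Y=\mathbf 1\{x_1>0\}$. Choose $t=\Theta(\Delta)$ with $\mathbb E\sigma(t|Z|)=(1+\Delta)/2$, so that $\sigma(tx_1)$ has the same rates. Then $t\,\mathbb E|Z|\ge2\Delta$. The inequality
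$$\log(1+e^{-z})\le\log2-z/2+z^2/8\tag{17}$$
bounds the loss in this group by $\log2-\Delta/2$ for small $c_1$.

Take $k=\lfloor c_2/\mu\rfloor$, with $c_2$ small enough that $\mu n\le\Delta/8$. Then $\mathrm{OPT}(0)\le\log2-\Delta/4$.

An output satisfying (15) has $|\Delta(P)|\le2/T$ in the smaller group. If its violation is at most $\varepsilon$, it has $\Delta(P)\le2\varepsilon+2/T$ in the larger group. By (16), its loss is at least $\log2-2\varepsilon-2/T$. For $\varepsilon\le\Delta/16$ and large $d$, this exceeds $\mathrm{OPT}(0)+\varepsilon$. Since $\Delta=\Theta(\sqrt\mu)$, Part 1 follows.

**Part 2.** Let $Y=\mathbf 1\{x_1>0\}$ and $u=(x_1+v\cdot x)/2$. By (17), $L(\sigma(u))\le\log2-0.1$.

The function $\phi(z)=\mathbb E\sigma((Z'+z)/2)$ is bounded and nonconstant, so it is not a polynomial. Duality gives $r$ as above with $\mathbb E[r(Z)\phi(Z)]>0$. Define $\chi>0$ by
$$\mathbb E[r(Z)\phi(Z)]=\chi\,\mathbb E[\mathrm{sign}(X_1)\sigma(u)],$$
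and scale $r$ down so that $|r|\le1/4$ and $\chi\le1/4$. The number $\chi$ depends on $k$, but not on $d$ or $v$. Set
$$\Pr(A=1\mid x)=\tfrac12\big(1+r(v\cdot x)-\chi\,\mathrm{sign}(x_1)\big).$$
The groups are equally large. Their feature densities lie between $1/2$ and $3/2$ times the Gaussian density, and their base rates lie in $[3/8,5/8]$. So both groups are regular.

For any predictor that depends only on $x$,
$$m_1(P)-m_0(P)=2\,\mathbb E[P\,r(v\cdot X)]-\chi\,\Delta(P).$$
This is zero for $P=\sigma(u)$. An output that satisfies (15) and has violation at most $\varepsilon=\chi/50$ must have $\Delta(P)\le0.02+o(1)$. By (16), its loss exceeds $L(\sigma(u))+\varepsilon$ for large $d$. ∎

## Appendix B. Optimization Details

**Logistic fits.** The function $F$ in Algorithm 1 is convex and $O(1)$-smooth, on a ball of diameter at most $4S$. If the condition in step 3 fails at $\theta_1$, a step towards the violating $\vartheta$ lowers $F$ by $\gtrsim\zeta^2/S^2$. It therefore suffices to minimize $F$ to that accuracy. Stochastic gradients have second moment $O(d)$, so projected stochastic gradient descent does this in time polynomial in $d$, $S$, $1/\zeta$ and the inverse failure probability.

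**Estimating moments.** By Cauchy–Schwarz and (4), moving a threshold $t$ by $h$ changes the corresponding moment by $O(\sqrt{Vh})$. Together with the tail bound, this reduces the thresholds to a grid of size polynomial in $V/\zeta$. There are at most $(d+1)^k$ monomials. Chebyshev's inequality and a union bound over features and rounds give the sample size in Theorem 2. The approximator is evaluated by replaying its updates, and $P_c^\circ$ by solving a quadratic equation.

**Unknown location and covariance.** A regular feature vector has bounded mean and covariance eigenvalues between two positive constants. Regularity is preserved, with a different constant $\kappa$, by affine maps with bounded shift and with singular values between two positive constants. Suppose that a group is regular after an unknown invertible affine map. Whitening with the empirical mean and covariance of $\mathrm{poly}(d/\xi)$ examples then makes it regular with probability at least $1-\xi$. This change of coordinates does not alter the class of logistic models.
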